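# Inverse-Square Gap Regret in Linear Contextual Bandits with Graph-Structured Side Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves lower bounds for the graphical contextual bandits of Wang et al. (2020). In that model an agent with $K$ actions receives $d$-dimensional contexts, side observations along a graph of independence number $\alpha$, and extra observations from an oracle. The worst-case regret is $\widetilde{\mathcal O}(\sqrt{\alpha dT})$, which suggests a regret of $\widetilde{\mathcal O}(\alpha d/\Delta)$ for i.i.d. losses with gap $\Delta$. We show that this improvement is impossible. In explicit parameter ranges, for directed and for undirected graphs, the minimax regret is
$$\widetilde\Theta\left(\min\left\{\sqrt{\alpha dT},\ \frac{\alpha d}{\Delta^2},\ \frac{Kd}{\Delta}\right\}\right).$$
Without a polynomial factor in $K$, the exponent $2$ cannot be lowered, even at the price of any function of $\alpha$ and any polynomial in $d$. The same construction shows that $\sqrt{\alpha dT\log K\log(KT)}$ is the minimax rate for directed graphs up to constants, when the parameters are polynomially related. The second logarithm is absent for undirected graphs, yet it is needed even for i.i.d. losses on a fixed, known directed graph.

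## 1 Introduction

Bandit problems usually admit two guarantees. One holds in the worst case. The other holds when the losses are i.i.d. and the best action leads by a gap $\Delta$. For graphical bandits these are $\widetilde{\mathcal O}(\sqrt{\alpha T})$ and $\widetilde{\mathcal O}(\alpha/\Delta)$. For linear contextual bandits with one loss vector per action, they are $\widetilde{\mathcal O}(\sqrt{KdT})$ and $\widetilde{\mathcal O}(Kd/\Delta)$.

Wang et al. (2020) combined the two models and added an *extra observation oracle*, which evaluates the revealed actions on a second, independent context. They state bounds of the form $\widetilde{\mathcal O}(\sqrt{\alpha dT})$ and ask for a tight lower bound. Two improvements look natural: a gap-dependent bound $\widetilde{\mathcal O}(\alpha d/\Delta)$, and the removal of the additional logarithm for directed graphs. We show that neither is possible.

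As a motivating example, suppose that a fraction $p$ of a seller's customers form a niche, and that niche products are offered only to them. The oracle teaches the seller about the niche only if the customer being served and the customer being surveyed both belong to it. This has probability $p^2$. One therefore expects an estimation error of $\sqrt{\alpha d/(p^2T)}$, paid in $pT$ rounds. The product is $\sqrt{\alpha dT}$ *whatever the value of $p$*. So a small niche can be as costly as the worst case while having a much larger gap, and niches of different sizes can be combined.

The difficulty is that ordinary side observations in the niche arrive at rate $p$, not $p^2$. They must be made uninformative although the graph is dense and the dimension is limited. We achieve this with vector systems that have many orthogonal pairs. Our contributions are as follows.

- We determine the gap-dependent minimax regret up to logarithmic factors in two ranges (Theorems 1 and 4). The first allows every $\alpha\ge1$ and uses directed graphs. The second uses undirected graphs and needs only a dimension polylogarithmic in $1/\Delta$. With many actions, a gap starts to help at $\Delta\approx(\alpha d/T)^{1/4}$, rather than at $(\alpha d/T)^{1/2}$.
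- We rule out every bound $f(\alpha)\,\mathrm{poly}(d,\log KT)/\Delta^{\gamma}$ with $\gamma<2$, even for undirected graphs (Corollary 1). In particular, the best-of-both-worlds guarantee for graphical bandits has no analogue of order $\alpha d/\Delta$ in this model.
- We show that both logarithms in $\sqrt{\alpha dT\log K\log(KT)}$ are necessary for directed graphs, while $\sqrt{\alpha dT\log K}$ is attainable for undirected graphs (Theorems 2 and 3).

Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the lower bounds, Section 5 gives the matching algorithms, and Section 6 concludes. All proofs are in the Appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless marked. The symbols $c,C$ denote positive absolute constants that may change between lines. The notations $\widetilde{\mathcal O}$ and $\widetilde\Theta$ hide powers of $\log(KT)$.

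## 2 Related work

**Contextual bandits:** Neu and Olkhovskaya (2020) studied adversarial linear losses with i.i.d. contexts. Kuroki et al. (2024) obtained best-of-both-worlds bounds in that setting, with dependence $1/\Delta$ on the gap. For general function classes, Foster et al. (2021) showed that exploiting a gap requires additional structure, which linear classes possess. Our obstruction occurs within linear classes and concerns the benefit of the graph.

**Graphical bandits:** The model is due to Mannor and Shamir (2011). Kocák et al. (2014) and Alon et al. (2015, 2017) gave adversarial bounds for directed graphs. Regret $\widetilde{\mathcal O}(\alpha/\Delta)$ is attainable for i.i.d. losses (Cohen et al., 2016), even together with an adversarial guarantee (Ito et al., 2022). In this literature the dependence $1/\Delta^2$ belongs to weakly observable graphs, whose worst-case regret is of order $T^{2/3}$. Eldowa et al. (2023) and Chen et al. (2024) established the rate $\sqrt{\alpha T(1+\log(K/\alpha))}$ for undirected graphs. We borrow the disjoint cliques of the latter work.

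**Graphical contextual bandits:** Singh et al. (2020) gave asymptotic instance-dependent bounds without the oracle. With *cross-learning*, a revealed action shows its loss at all contexts (Balseiro et al., 2019). In that model Huang and Huang (2025) obtain $\widetilde{\mathcal O}(\sqrt{\alpha T})$ for i.i.d. contexts, and Wen et al. (2024) prove lower bounds for adversarially ordered contexts. From Wen et al. we take the device of giving each context its own actions, ordering these groups by one-way edges, and charging for plays outside the group. We know of no published lower bound that accounts for the oracle, beyond those inherited from the problem without contexts.

## 3 Preliminaries

We use the model of Wang et al. (2020), with $K,T\ge2$ and action set $V=[K]$. In round $t$, an adversary who may use the past chooses a graph $G_t$ on $V$ and loss vectors $\theta_{i,t}\in\mathbb R^d$. Write $\ell_t(x,i)=\langle x,\theta_{i,t}\rangle$. The agent sees a context $X_t$, plays $I_t$, and pays $\ell_t(X_t,I_t)$. It then sees $G_t$ and the losses $\ell_t(X_t,i)$ for $i\in S_{I_t,t}$. Here $S_{j,t}$ consists of $j$ and its out-neighbors, and we say that $j$ *reveals* these actions.

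**Assumption 1 (i.i.d. contexts).** The contexts are independent draws from a known distribution $\mathcal D$ with bounded support and $\Sigma=\mathbb E[XX^\top]\succ0$. On this support, $|\ell_t(x,i)|\le1$.

**Assumption 2 (extra observation oracle).** After playing, the agent also receives a fresh $\tilde X_t\sim\mathcal D$ and the losses $\ell_t(\tilde X_t,i)$ for $i\in S_{I_t,t}$.

The regret is
$$\mathcal R_T=\sup_{\pi:\mathbb R^d\to V}\mathbb E\sum_{t=1}^T\big(\ell_t(X_t,I_t)-\ell_t(X_t,\pi(X_t))\big).$$
The independence number $\alpha(G)$ is the largest number of vertices with no edge between any two of them, in either direction.

**Definition 1 (Stochastic instance).** An instance is *stochastic* if the graph is fixed and the tuples $(\theta_{i,t})_{i\in V}$ are i.i.d. over time and independent of the contexts. It has *gap* $\Delta$ if, at every context, some action has mean loss at least $\Delta$ below that of every other action.

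Let $\mathfrak R^{\rm dir}(\Delta)$ be the minimax regret over stochastic instances with gap $\Delta$, at most $K$ actions, dimension at most $d$, and independence number at most $\alpha\le K$. The agent is told the graph, $\mathcal D$, $T$ and $\Delta$ in advance. Restricting to undirected graphs defines $\mathfrak R^{\rm und}(\Delta)\le\mathfrak R^{\rm dir}(\Delta)$. Finally, put
$$\Phi=\min\left\{\sqrt{\alpha dT},\ \frac{\alpha d}{\Delta^2},\ \frac{Kd}{\Delta}\right\}.$$

## 4 The rare-context instances

All our lower bounds use one construction, which starts from the following object.

**Definition 2 (Template).** A *template* with parameters $(n,N,a,D,\rho)$, where $1/N\le\rho\le1$, consists of a directed graph $H$ on $[N]$ and vectors $u_g,v_g\in\mathbb R^n$ such that:

1. $\alpha(H)\le a$, and each vertex has at most $D$ in-neighbors and at most $D$ out-neighbors, itself included;
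2. $\|u_g\|_2=1$, and $\langle u_g,u_h\rangle\le3/4$ for $h\ne g$;
3. $\langle v_g,u_g\rangle=1$, and $\langle v_g,u_h\rangle^2\le\rho$ for $h\neq g$;
4. $\langle v_g,u_h\rangle=0$ whenever $h\ne g$ and $h\to g$.

The actions of group $g$ will be the good ones at context $u_g$, and their means will differ only along $v_g$. By property 4, a neighbor played at its own context learns nothing about this difference.

Fix a template and integers $L,b,r\ge1$ and $s\ge2$. Fix masses $p_k=2^{1-k}p_1$ with $0<p_1\le1/2$, and gaps $\Delta_k\in(0,1/36]$, for the *levels* $k\in[L]$.

**Actions and graph.** The actions are $0$ and the tuples $(k,g,\nu,j)\in[L]\times[N]\times[r]\times[s]$. Those sharing $(k,g)$ form a *group*, and $\nu$ is called the *copy*. Action $(k',h,\nu',j')$ reveals $(k,g,\nu,j)$ exactly when $\nu'=\nu$ and one of the following holds:

- $k'>k$;
- $k'=k$, and either $h=g$ or $h\to g$.

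Action $0$ reveals only itself. In the directed version, every action reveals $0$. In the undirected version, $L=1$, $H$ is undirected, and $0$ is isolated.

**Contexts.** The context space has one *idle* coordinate, and a *block* $\mathbb R\oplus\mathbb R^n\oplus\mathbb R^5$ for each $(k,B)\in[L]\times[b]$. With probability $p_k/(bN)$ the context has *type* $(k,B,g)$. It then equals $(1,u_g,\psi)$ in block $(k,B)$ and zero elsewhere, where $\psi$ is uniform on the unit sphere of $\mathbb R^5$. With the remaining probability it is the idle unit vector.

**Losses.** Action $0$ has loss $0$ at the idle context and loss $1$ elsewhere. Action $(k,g,\nu,j)$ has loss $1$ at the idle context and at all levels other than $k$. These constants are realized using the idle coordinate and the first coordinate of each block.

In block $(k,B)$, the loss vector of $(k,g,\nu,j)$ is $(\frac12,-\frac14u_g+\frac16\xi_0v_g,\frac16\xi')$, where $\xi=(\xi_0,\xi')$ is a random unit vector in $\mathbb R\oplus\mathbb R^5$. Its loss at $(1,u_h,\psi)$ is thus
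$$\frac14+\frac{1-\langle u_g,u_h\rangle}{4}+\frac{\xi_0\langle v_g,u_h\rangle+\langle\xi',\psi\rangle}{6}.\tag{1}$$
The vectors $\xi$ are independent across actions, blocks and rounds. A hidden map $\omega$ assigns a pair in $[r]\times[s]$ to each type. If $\omega(k,B,g)=(\nu,j)$, then $\xi$ has density $1-36\Delta_k\xi_0$ with respect to the uniform distribution on the sphere. Otherwise $\xi$ is uniform.

**Claim 1.** *The construction is a stochastic instance with losses in $[0,1]$, $1+LNrs$ actions, and dimension at most $1+Lb(n+6)$. Its independence number is at most $ra$ in the directed version and $ra+1$ in the undirected version.*

*At type $(k,B,g)$, the action $(k,g,\omega(k,B,g))$ is optimal. The rest of its group is worse by $\Delta_k$, and every action outside the group is worse by at least $1/16$.*

**Claim 2.** *The following templates exist.*

*(i) For each $n\in\{4,16,64,\dots\}$, one with $a=1$, $N=D=n^2/4$ and $\rho=4/n$.*

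*(ii) For each integer $\kappa\ge2$, with $n_0=400\kappa^3$, an undirected one with $n\le13n_0$, $N=2^{n_0}$, $a=2^{-\kappa}N$, $D=6n_02^\kappa$ and $\rho=1$.*

*(iii) For each $\epsilon>0$ and all large $N$, an undirected one with $n\le N^\epsilon$, $D=N$, $\rho=1$, and $a$ depending only on $\epsilon$.*

**Remark 1.** In (i), the matrix $(\langle v_g,u_h\rangle)$ is a *fooling-set matrix* of size quadratic in its rank. Friesen et al. (2015) constructed real matrices of this kind. We also need small off-diagonal entries, and obtain them from the Kerdock bases of Calderbank et al. (1997). Part (ii) uses the orthogonality graph of Frankl and Rödl (1987), a hypercontractive argument modeled on Klartag and Regev (2011), and random sparsification. Part (iii) follows from Alon and Szegedy (1999).

### 4.1 Regret analysis for the rare-context instances

Our main result uses a single level.

**Theorem 1.** *Let $0<\Delta\le1/36$.*

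*(i) If $T\ge\alpha d$, $d\ge1/\Delta$ and $K\ge\alpha/\Delta^2$, then $\mathfrak R^{\rm dir}(\Delta)\ge c\,\Phi$.*

*(ii) Let $T\ge\alpha d$, $K\ge8\alpha$, and $\kappa=\lfloor\log_2\min\{K/(2\alpha),1/\Delta\}\rfloor$. If $\min\{d,\log\alpha\}\ge C\kappa^3$, then $\mathfrak R^{\rm und}(\Delta)\ge c\,\kappa^{-6}\Phi$.*

*(iii) For every $\epsilon>0$ there is an $\alpha$ such that, for all sufficiently small $\Delta$,*
$$\mathfrak R^{\rm und}(\Delta)\ge\frac c{\Delta^2}\qquad\text{at}\quad d=\lfloor\Delta^{-\epsilon}\rfloor,\quad K=\lceil3/\Delta\rceil,\quad T=\lceil\Delta^{-4}\rceil.$$

Using logarithmically many levels gives a worst-case bound.

**Theorem 2.** *Let $\Lambda=\min\{d,\ K/\alpha,\ T/(\alpha d\log K)\}$. If $\Lambda\ge C$, then*
$$\mathfrak R^{\rm dir}(0)\ge c\sqrt{\alpha dT\log(K/\alpha)\log\Lambda}.$$

Both theorems rest on the following lemma.

**Lemma 1.** *Suppose that $L=1$ or $D=N$. Put $M=\rho D$, $A=brN\log(s)/M$ and $c_0=10^{-9}$. Let $R>0$ satisfy*
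$$\Delta_k^2\left(\frac{Tp_k}{M}+Tp_k^2+R\right)\le c_0A\qquad\text{for all }k\in[L].\tag{2}$$
*Then, for every agent, some $\omega$ gives*
$$\mathcal R_T\ge\min\Big\{R,\ \frac T{16}\sum_{k=1}^Lp_k\Delta_k\Big\}.$$

The three terms in (2) measure three sources of information: observations of a group at its own context, the oracle, and deliberate plays outside the correct group.

**Corollary 1.** *Let $\gamma<2$, let $m>0$, and let $f$ be any function. No agent has regret at most $f(\alpha)(d\log(KT))^m/\Delta^\gamma$ on all undirected stochastic instances with gap $\Delta$.*

### 4.2 Discussion

Take $\alpha=1$, $d=\Delta^{-1}$, $K=\Delta^{-2}$ and $T=\Delta^{-5}$ in Theorem 1(i). Every two actions are then joined by an edge. The regret is nevertheless of order at least $\Delta^{-3}=\sqrt{\alpha dT}$, whereas $\alpha d/\Delta=\Delta^{-2}$. Theorem 1(ii) shows that a bound proportional to $1/\Delta$ may have to pay for all $K$ actions, as if there were no graph.

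Our instances have rare contexts and dependent coordinates. Hence they do not exclude gap-dependent bounds that involve $1/\lambda_{\min}(\Sigma)$. They also lie outside the subclass with independent coordinates for which Wang et al. designed EXP3-LGC-IX. Our tightness statements concern their general model.

## 5 The matching algorithms

We prove the upper bounds from scratch. The proofs of Lemma 1 and Theorem 2 of Wang et al. replace $X_t$ by an independent copy while keeping their estimator $\hat\theta_{i,t}$ fixed. That estimator depends on $X_t$ through $I_t$ and the importance weight, so we do not rely on this step.

Algorithm 1 averages the observation probability over contexts, as is done in cross-learning (Balseiro et al., 2019; Huang and Huang, 2025). We analyze it one context at a time, following Neu and Olkhovskaya (2020). It evaluates expectations under $\mathcal D$, and we make no claim about its running time.

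> **Algorithm 1.** Input $\eta\in(0,1/2]$. Let $\eta_x=\eta/(1+x^\top\Sigma^{-1}x)$. For $t=1,\dots,T$:
>
> 1. Let $\pi_t(i|x)\propto\exp(-\eta_x\sum_{t'<t}\hat\ell_{t'}(x,i))$, and play $I_t\sim\pi_t(\cdot|X_t)$.
> 2. After seeing $G_t$, set $\bar\pi_t(i)=\int\pi_t(i|x)\,\mathcal D(dx)$ and
> $$q_t(i)=\sum_{j:\,i\in S_{j,t}}\bar\pi_t(j),\qquad \beta_t(i)=\min\{1,\eta/q_t(i)\}.$$
> 3. Set $Y_t(x,i)=\mathbb I\{i\in S_{I_t,t}\}\,x^\top\Sigma^{-1}\tilde X_t\,\ell_t(\tilde X_t,i)/q_t(i)$.
> 4. If $q_t(i)\ge\eta$, let $\bar Y_t(x,i)$ be $Y_t(x,i)$ clipped to $[-\frac1{2\eta_x},\frac1{2\eta_x}]$. Otherwise let it be $0$. Set $\hat\ell_t(x,i)=\bar Y_t(x,i)-\beta_t(i)$.

Let $\mathbb E_t$ condition on the past and on the adversary's choices for round $t$.

**Claim 3.** *For every fixed $x$ in the support, $\eta_x|\hat\ell_t(x,i)|\le1$, and*
$$\ell_t(x,i)-2\beta_t(i)\le\mathbb E_t\hat\ell_t(x,i)\le\ell_t(x,i),\qquad \eta_x\mathbb E_t\hat\ell_t(x,i)^2\le3\beta_t(i).$$

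The next two algorithms are for stochastic instances and do not use the oracle. Change coordinates so that $\Sigma=I$. A *record* is a set of past rounds, with Gram matrix $\Gamma=I+\sum X_tX_t^\top$. For an action $i$ observed in all these rounds, the record's *estimate* at $x$ is $x^\top\Gamma^{-1}\sum X_t\ell_t(X_t,i)$. The record's *width* at $x$ is $\chi\sqrt{x^\top\Gamma^{-1}x}$, where
$$\chi=1+\sqrt{2\log(2KT^2E)},\qquad E=\lceil\log_2(8/\Delta)\rceil.$$

> **Algorithm 2.** Fix a smallest set $U$ of actions that together reveal all of $V$. Keep one record for each $j\in U$, and estimate each action from the record of a fixed $j$ that reveals it. If some record has width above $\Delta/3$ at $X_t$, play the first such $j$ and add the round to its record. Otherwise play the action with the smallest estimate.

> **Algorithm 3** (the layering of Auer, 2002, and Chu et al., 2011). Keep one record for each $(e,i)\in[E]\times V$. In each round, start with $V_1=V$. For $e=1,\dots,E$:
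>
> 1. If some record $(e,i)$ with $i\in V_e$ has width above $2^{-e}$ at $X_t$, play the first such $i$, add the round to that record, and end the round.
> 2. Otherwise let $V_{e+1}$ contain the actions of $V_e$ whose layer-$e$ estimate is within $2^{1-e}$ of the smallest one in $V_e$.
>
> If all layers are passed, play an action of $V_{E+1}$.

### 5.1 Regret analysis for the matching algorithms

**Theorem 3.** *Suppose that a nonoblivious adversary always satisfies $\sum_t\alpha(G_t)\le\alpha T$. With a suitable $\eta$, Algorithm 1 has regret $\mathcal O(\sqrt{\alpha dT\log K})$ for undirected graphs, and $\mathcal O(\sqrt{\alpha dT\log K\log(KT)})$ for directed graphs.*

**Theorem 4.** *For $0<\Delta\le1$, we have $\mathfrak R^{\rm dir}(\Delta)\le C\,\Phi\log^3(KT)$.*

**Corollary 2.** *Under the conditions of Theorem 1(i), $\mathfrak R^{\rm dir}(\Delta)=\widetilde\Theta(\Phi)$. Under those of Theorem 1(ii), both $\mathfrak R^{\rm und}(\Delta)$ and $\mathfrak R^{\rm dir}(\Delta)$ are $\widetilde\Theta(\Phi)$.*

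**Corollary 3.** *Fix $\epsilon>0$ and suppose that $\Lambda\ge\max\{C,(KT)^\epsilon\}$. For directed graphs, the minimax regret is*
$$\Theta_\epsilon\Big(\sqrt{\alpha dT\log K\log(KT)}\Big),$$
*both for stochastic instances and for nonoblivious adversaries. It exceeds the minimax regret for undirected graphs by a factor $\Omega_\epsilon(\sqrt{\log(KT)})$.*

## 6 Conclusion

The extra observation oracle secures the worst-case rate $\widetilde{\mathcal O}(\sqrt{\alpha dT})$, but this rate is attained on niches of many different sizes. One small niche forces the dependence $1/\Delta^2$. Many niches joined by one-way edges force an additional logarithm.

Two questions remain open here. One is the gap-dependent rate when $\alpha$ and $d$ are both fixed and $K$ is large. The other is whether the logarithm in Theorem 2 must stop growing at $\log d$ for i.i.d. losses.

# Appendix

## A Proofs in Section 4

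### A.1 Proof of Claim 1

In (1), the second term lies in $[0,1/2]$ and the third has absolute value at most $\sqrt2/6<1/4$. So all losses lie in $[0,1]$. Restricting to the span of the contexts makes $\Sigma$ positive definite and changes no loss.

Within one copy, an independent set lies in a single level, has at most one action per group, and projects to an independent set of $H$. Action $0$ is either adjacent to all other actions or isolated. This gives the two bounds on the independence number.

A uniform $\xi$ has $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=I/6$. Under the tilted density, therefore, $\mathbb E\xi_0=-6\Delta_k$ and $\mathbb E\xi'=0$. At type $(k,B,g)$ the mean losses are:

- $\frac14-\Delta_k$ for the action selected by $\omega$;
- $\frac14$ for the rest of its group;
- at least $\frac14+\frac1{16}-\Delta_k$ for other groups of level $k$;
- $1$ for all remaining actions. ∎

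### A.2 Proof of Claim 2

**(i)** Write $n=2q$, where $q=2^m$ and $m$ is odd. For $\beta\in\mathbb F_q$, let $M_\beta$ be the symmetric $0/1$ matrix of the form $(x,y)\mapsto\operatorname{Tr}(\beta xy)$ in a fixed basis over $\mathbb F_2$. If $\beta\ne\beta'$, then $M_{\beta'}-M_\beta$ is invertible modulo $2$. For $g=(\beta,e)\in\mathbb F_q\times\{0,1\}^m$, define a unit vector in $\mathbb C^q$ by
$$u_g(x)=q^{-1/2}\,\mathrm i^{\,x^\top M_\beta x+2e^\top x},\qquad x\in\{0,1\}^m.$$
Distinct vectors with the same $\beta$ are orthogonal.

Let $h=(\beta',e')$ with $\beta'\ne\beta$. Put $M'=M_{\beta'}-M_\beta$ and $Q(x)=x^\top M'x+2(e'-e)^\top x$. Modulo $4$, the value $Q(x)$ depends only on $x$ modulo $2$, and $Q(x+y)=Q(x)+Q(y)+2x^\top M'y$. Hence $S=q\,u_g^*u_h=\sum_x\mathrm i^{Q(x)}$ satisfies
$$|S|^2=\sum_y\mathrm i^{Q(y)}\sum_x(-1)^{x^\top M'y}=2^m.$$
The real and imaginary parts of $S$ are integers. If a sum of two integer squares is divisible by $4$, both integers are even. Since $m$ is odd, repeated halving gives $|\operatorname{Re}S|=|\operatorname{Im}S|$.

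Thus for all $g\ne h$, the number $z_{gh}=u_g^*u_h$ satisfies
$$|\operatorname{Re}z_{gh}|=|\operatorname{Im}z_{gh}|\le n^{-1/2}.$$
Identify $\mathbb C^q$ with $\mathbb R^n$ and set $v_g=(1+\mathrm i)u_g$. Then $\langle v_g,u_g\rangle=1$, and for $g\ne h$,
$$\langle u_g,u_h\rangle=\operatorname{Re}z_{gh}\le\tfrac12,\qquad \langle v_g,u_h\rangle=\operatorname{Re}z_{gh}+\operatorname{Im}z_{gh},\qquad \langle v_h,u_g\rangle=\operatorname{Re}z_{gh}-\operatorname{Im}z_{gh}.$$
The last two numbers have squares at most $4/n$, and at least one of them is zero. Put $h\to g$ whenever $\langle v_g,u_h\rangle=0$. Every two vertices are adjacent, so $a=1$.

**A step common to (ii) and (iii).** Suppose that $y_1,\dots,y_N\in\mathbb R^{n_0}$ are unit vectors, and that adjacent vertices of an undirected graph $H$ have orthogonal vectors. By Hoeffding's inequality and a union bound, there are normalized sign vectors $y'_1,\dots,y'_N$ of length $\lceil16\log N\rceil$ with pairwise inner products at most $1/2$. Then
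$$u_g=(y_g,y'_g)/\sqrt2,\qquad v_g=(\sqrt2y_g,0)$$
satisfy properties 2–4, with $\rho=1$ and $n=n_0+\lceil16\log N\rceil$.

**(ii)** Let $H_0$ be the orthogonality graph on $\{\pm1\}^{n_0}$. It is regular of degree $\binom{n_0}{n_0/2}$. Put $\delta=2^{-\kappa}$. We first show that every set $U$ of $\delta N$ vertices contains at least a fraction $\delta^2/2$ of the edges.

On characters of degree $k$, the normalized adjacency operator has eigenvalue $\zeta_k$, equal to the coefficient of $z^k$ in $(1-z^2)^{n_0/2}$ divided by $\binom{n_0}k$. Thus $\zeta_0=1$ and $\zeta_k=0$ for odd $k$. Since $4$ divides $n_0$, we have $\zeta_{n_0-k}=\zeta_k$. For even $k\le n_0/2$,
$$|\zeta_k|=\prod_{j=1}^{k/2}\frac{2j-1}{n_0-2j+1}\le(10\kappa)^{-\min\{k,2\kappa\}}.$$

Let $\mathsf W_k(f)$ be the sum of the squared Fourier coefficients of $f$ of degree $k$. The hypercontractive inequality (Bonami, 1970) gives $\mathsf W_k(f)\le(q-1)^k\|f\|_{q/(q-1)}^2$ for $q\ge2$. Apply it with $q=\kappa$ to $\mathbb I_U$, and to $\mathbb I_U$ times the product of all coordinates. This yields
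$$\mathsf W_k(\mathbb I_U),\ \mathsf W_{n_0-k}(\mathbb I_U)\le4\kappa^k\delta^2.$$
Also $\mathsf W_0(\mathbb I_U)=\delta^2$ and $\sum_k\mathsf W_k(\mathbb I_U)=\delta$. The fraction of edges inside $U$ is therefore
$$\sum_k\zeta_k\mathsf W_k(\mathbb I_U)\ge\delta^2-8\delta^2\sum_{j\ge1}100^{-j}-(10\kappa)^{-2\kappa}\delta\ge\frac{\delta^2}2.$$

Obtain $H$ by keeping edges independently, with expected degree $D_0=n_0/\delta$. A given $U$ is independent with probability at most $\exp(-\delta^2ND_0/4)=\exp(-\delta Nn_0/4)$. There are at most $\exp(\delta N(1+\kappa))$ such sets. By Chernoff's bound, a given vertex has degree at least $6D_0$ with probability at most $2^{-6D_0}$. Both union bounds are below $1/2$. So some $H$ has $\alpha(H)<\delta N$ and all degrees below $6D_0$. Apply the common step to the normalized sign vectors.

**(iii)** Alon and Szegedy (1999) proved the following. There is an absolute $c>0$ such that, for all $a$ and $n_0$, the space $\mathbb R^{n_0}$ contains at least $n_0^{c\log_2(a+2)/\log_2\log_2(a+2)}$ nonzero vectors, among any $a+1$ of which two are orthogonal.

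Choose $a$ so that the exponent is at least $2/\epsilon$, and take $n_0=\lceil N^{\epsilon/2}\rceil$. Normalize $N$ of these vectors and apply the common step to their orthogonality graph. ∎

### A.3 Proof of Lemma 1

Draw the values of $\omega$ independently and uniformly. We bound the regret averaged over $\omega$, and may assume that this average is at most $R$.

Call a round *regular* if the agent plays $0$ at the idle context, or plays in group $(k,g)$ at a context of type $(k,B,g)$. By Claim 1, the expected number of irregular rounds is at most $16R$.

**Step 1: the likelihood ratio of one observation.** Fix a type $z=(k,B,g)$ and put $\varepsilon=36\Delta_k$. Let $m_z(x)=\langle v_g,u_h\rangle$ if $x$ has type $(k,B,h)$, and let $m_z(x)=0$ outside block $(k,B)$.

Let $W_t\subseteq\mathbb R^6$ be spanned by the vectors $(m_z(x),\psi(x))$, where $x$ runs over those of $X_t,\tilde X_t$ that lie in block $(k,B)$. Let $w_t$ be the orthogonal projection of $(1,0,\dots,0)$ onto $W_t$.

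By (1), observing an action of group $(k,g)$ discloses, about its vector $\xi$ for this block, exactly the projection of $\xi$ onto $W_t$. The uniform law is invariant under negating the component orthogonal to $W_t$. So the conditional mean of $\xi_0$ given the projection is $\langle w_t,\xi\rangle$. The likelihood ratio of the observation, tilted against uniform, is therefore
$$1-\varepsilon\langle w_t,\xi\rangle.\tag{3}$$
Under the uniform law it has mean $1$ and second moment $1+\varepsilon^2\|w_t\|_2^2/6$.

Suppose that both contexts lie in the block. Let $\mathbf m=(m_1,m_2)^\top=(m_z(X_t),m_z(\tilde X_t))^\top$. Let $\Psi$ be the Gram matrix of their two vectors $\psi$, with off-diagonal entry $\tau$. Then
$$\|w_t\|_2^2=\mathbf m^\top(\mathbf m\mathbf m^\top+\Psi)^{-1}\mathbf m\le\mathbf m^\top\Psi^{-1}\mathbf m=\frac{m_1^2+m_2^2-2\tau m_1m_2}{1-\tau^2}.$$
Given the past, $X_t$, $I_t$ and the type of $\tilde X_t$, the variable $\tau$ has density $\frac34(1-\tau^2)$ on $[-1,1]$. So the right side has conditional mean $\frac32(m_1^2+m_2^2)$. If at most one context lies in the block, then $\|w_t\|_2^2\le m_1^2+m_2^2$ directly.

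Finally, $\mathbb E\,m_z(\tilde X_t)^2\le\frac{p_k}b(\frac1N+\rho)\le2\rho p_k/b$. Hence
$$\mathbb E\big[\|w_t\|_2^2\mid\text{past},X_t,I_t\big]\le\frac32\left(m_z(X_t)^2+\frac{2\rho p_k}b\right).\tag{4}$$

**Step 2: the total information.** Let $o_{\nu,t}$ indicate that $I_t$ reveals the actions $(k,g,\nu,\cdot)$. Then $o_t=\sum_\nu o_{\nu,t}\in\{0,1\}$. Define
$$J_\nu(t)=\frac{\varepsilon^2}6\sum_{t'\le t}o_{\nu,t'}\|w_{t'}\|_2^2,\qquad J^z=\sum_{\nu=1}^rJ_\nu(T).$$
By (4),
$$\mathbb EJ^z\le\frac{\varepsilon^2}4\,\mathbb E\sum_to_t\left(m_z(X_t)^2+\frac{2\rho p_k}b\right).$$
We average the last expectation over the $bN$ types of level $k$, and split it into three parts.

- Rounds of type $z$ contribute at most $Tp_k/(bN)$ through the term $m_z(X_t)^2$.
- In every other regular round, $o_tm_z(X_t)=0$ by property 4. A regular round with $o_t=1$ needs a context of a level above $k$, or a level-$k$ context whose vertex is $g$ or an in-neighbor of $g$. Since $L=1$ or $D=N$, these contexts have probability at most $2p_kD/N$. So the remaining contribution of regular rounds is at most $4\rho DTp_k^2/(bN)$.
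- In an irregular round, $o_t=1$ for at most $D$ values of $g$. For types $z$ other than that of $X_t$, we have $m_z(X_t)^2\le\rho$, and this term vanishes for all but one $B$. So the remaining contribution of each irregular round is at most $\frac DN(\frac\rho b+\frac{2\rho p_k}b)\le\frac{2\rho D}{bN}$.

Together with (2), this gives
$$\frac1{bN}\sum_{B,g}\mathbb EJ^{(k,B,g)}\le\frac{36^2\Delta_k^2}{4}\cdot\frac M{bN}\left(\frac{Tp_k}M+4Tp_k^2+32R\right)\le10368\,c_0\,r\log s.\tag{5}$$

**Step 3: identifying the best action.** We show that every guess $\hat\omega$ computed from the agent's observations and independent randomness satisfies
$$\mathbb P(\hat\omega=\omega(z))\le0.92+\frac{500\,\mathbb EJ^z}{r\log s}.\tag{6}$$
It suffices to prove this conditionally on the other values of $\omega$. Treat all internal randomness as observed at the start. Let $P_{\nu,j}$ be the law when $\omega(z)=(\nu,j)$, and let $P_0$ be the law when no action is tilted for type $z$.

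Put $J^*=\frac1{10}\log s$. Let $\sigma_\nu$ be the first $t\le T$ with $J_\nu(t)>J^*$, or $\infty$ if there is none. Whether $\sigma_\nu=t$ is determined once $X_t,I_t,\tilde X_t$ are known, before the losses of round $t$ are seen. Let $\mathcal G_\nu$ contain everything observed up to that moment, or all observations if $\sigma_\nu=\infty$.

Write $\xi_{\nu,j,t}$ for the vector of action $(k,g,\nu,j)$ in block $(k,B)$ and round $t$. By (3), the density of $P_{\nu,j}$ with respect to $P_0$ on $\mathcal G_\nu$ is
$$Z_{\nu,j}=\prod_{t\le T,\ t<\sigma_\nu}\big(1-\varepsilon o_{\nu,t}\langle w_t,\xi_{\nu,j,t}\rangle\big).$$
Under $P_0$, the squared partial product times $e^{-J_\nu}$, both stopped just before $\sigma_\nu$, is a supermartingale. Hence $\mathbb E_0Z_{\nu,j}^2\le e^{J^*}=s^{1/10}$. For $j\ne j'$, the two factors in each round are conditionally independent with mean $1$, so $\mathbb E_0Z_{\nu,j}Z_{\nu,j'}=1$. Therefore
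$$\mathbb E_0\Big(\frac1s\sum_jZ_{\nu,j}-1\Big)^2\le\frac{s^{1/10}-1}s\le\frac1{10}.$$
Thus $\frac1s\sum_jP_{\nu,j}$ is within total variation distance $0.16$ of $P_0$ on $\mathcal G_\nu$.

Define
$$F_\nu=\Big\{\sigma_\nu\le T,\ \sum_{\nu'}J_{\nu'}(\sigma_\nu)\le rJ^*/50\Big\}\in\mathcal G_\nu.$$
When $\omega(z)=(\nu,j)$, a correct guess implies one of three events. We bound their probabilities on average over $(\nu,j)$.

- *The event $J^z>rJ^*/50$.* Markov's inequality gives $500\,\mathbb EJ^z/(r\log s)$.
- *The event $F_\nu$.* At most $r/50$ of the events $F_1,\dots,F_r$ can hold together, as one sees at the latest of the corresponding times $\sigma_\nu$. So $\frac1r\sum_\nu P_0(F_\nu)\le0.02$, and the probability is at most $0.02+0.16$.
- *The event that $\sigma_\nu=\infty$ and $\hat\omega=(\nu,j)$.* It belongs to $\mathcal G_\nu$. By the Cauchy–Schwarz and Jensen inequalities, its average probability is at most
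$$\frac1{rs}\sum_{\nu,j}\sqrt{s^{1/10}P_0(\hat\omega=(\nu,j))}\le\sqrt{\frac{s^{1/10}}{rs}}\le2^{-0.45}<0.74.$$

Adding the three bounds proves (6).

**Step 4: the regret.** Fix $t$. As the guess for type $z$, use the action that the agent would play in round $t$ on an independent context of type $z$. An action outside the group counts as a wrong guess. By (5) and (6), the error probability averaged over the types of level $k$ is at least
$$0.08-500\cdot10368\,c_0>\tfrac1{16}.$$
The context $X_t$ is independent of the past and of $\omega$, and each error at level $k$ costs at least $\Delta_k$. So round $t$ contributes at least $\frac1{16}\sum_kp_k\Delta_k$ to the average regret. Sum over $t$. ∎

### A.4 Proof of Theorem 1

Take $L=1$ and $s=2$. We first show that if $T\ge A$ and $M\ge1$, then the construction gives instances with gap $\Delta$ on which every agent has worst-case regret at least
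$$c\min\{\sqrt{AT},\ A/\Delta^2,\ AM/\Delta\}.\tag{7}$$
Put $A'=c_0A/3$, and choose
$$\Delta_1=\max\Big\{\Delta,\frac{\sqrt{A/T}}{36}\Big\},\qquad R=\frac{A'}{\Delta_1^2},\qquad p_1=\min\Big\{\frac12,\ \frac{\sqrt{A'/T}}{\Delta_1},\ \frac{A'M}{T\Delta_1^2}\Big\}.$$
Then $\Delta_1\le1/36$ and (2) holds. Lemma 1 gives regret at least
$$c\min\{\Delta_1T,\ \sqrt{AT},\ A/\Delta_1^2,\ AM/\Delta_1\}.$$
The first term is at least $\sqrt{AT}/36$. If $\Delta_1>\Delta$, the last two terms are at least $\sqrt{AT}$. This proves (7).

**(i)** Use Claim 2(i) and the directed version. Let $n$ be the largest power of $4$ not exceeding $1/(2\Delta)$. Take $r=\alpha$ and $b=\lfloor(d-1)/(n+6)\rfloor$. Since $n\ge16$ and $d\ge2n$, we have $b\ge1$ and $cd\le bn\le d$. There are $1+\alpha n^2/2\le K$ actions. Moreover $M=n>1/(8\Delta)$, and $A=\frac14\alpha bn\log2$ lies in $[c\alpha d,\alpha d]$. So (7) is at least $c\Phi$.

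**(ii)** Use Claim 2(ii) and the undirected version, with $r=\lfloor(\alpha-1)/a\rfloor$ and $b=\lfloor(d-1)/(n+6)\rfloor$. The hypotheses give $ra\ge\alpha/4$ and $b\ge cd/\kappa^3$. There are $1+2Nr\le2^{\kappa+1}\alpha\le K$ actions. Moreover,
$$A=\frac{b\,ra\log2}{6n_0}\in[c\kappa^{-6}\alpha d,\ \alpha d],\qquad M=6n_02^\kappa\ge\min\{K/\alpha,1/\Delta\}.$$
So (7) is at least $c\kappa^{-6}\Phi$.

**(iii)** Use Claim 2(iii) with $\epsilon/2$ and $N=\lceil1/\Delta\rceil$. Take the undirected version with $b=r=1$, and put $\alpha=a+1$. For small $\Delta$, the dimension is at most $n+7\le\Delta^{-\epsilon}$, and there are $1+2N\le3/\Delta$ actions. Here $A=\log2$ and $M=N$, so (7) is at least $c/\Delta^2$. ∎

### A.5 Proof of Theorem 2

Let $L=\lfloor\frac1{20}\log_2\Lambda\rfloor$. Use the directed version and Claim 2(i), with $n=4^L\le\Lambda^{1/10}$. Take
$$r=\alpha,\qquad s=\lfloor\sqrt{K/\alpha}\rfloor,\qquad b=\Big\lfloor\frac{d-1}{L(n+6)}\Big\rfloor,\qquad p_k=2^{-k}.$$
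For large $\Lambda$ we have $LN\le\Lambda^{1/4}$, so there are at most $K$ actions. We also have $cd/L\le bn\le d/L$. Thus $M=n$ and
$$\frac{c\,\alpha d\log(K/\alpha)}L\le A=\frac{\alpha bn\log s}4\le\frac T\Lambda.$$

Set $\Delta_k=\sqrt{c_0A/(3T)}/p_k$ and $R=L\sqrt{AT}$. For large $\Lambda$ and all $k\le L$,
$$\Delta_k\le\Lambda^{-9/20}\le\frac1{36},\qquad\frac1M\le p_k,\qquad R\le LT\Lambda^{-1/2}\le T\Lambda^{-1/10}\le Tp_k^2.$$
The left side of (2) is therefore at most $3\Delta_k^2Tp_k^2=c_0A$. Lemma 1 gives regret at least
$$cL\sqrt{AT}\ge c\sqrt{\alpha dT\,L\log(K/\alpha)}.$$
Since $L\ge c\log\Lambda$, the theorem follows. ∎

### A.6 Proof of Corollary 1

Choose $\epsilon$ with $m\epsilon<2-\gamma$ in Theorem 1(iii). Along that family $\alpha$ is fixed, so the proposed bound is $\mathcal O(\Delta^{-\gamma-m\epsilon}\log^m(1/\Delta))=o(\Delta^{-2})$. This contradicts the theorem. ∎

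## B Proofs in Section 5

### B.1 Proof of Claim 3

Under $\mathbb E_t$, action $i$ is revealed with probability $q_t(i)$, independently of $\tilde X_t$. Hence
$$\mathbb E_tY_t(x,i)=\ell_t(x,i),\qquad\eta_x\mathbb E_tY_t(x,i)^2\le\frac{\eta_x\,x^\top\Sigma^{-1}x}{q_t(i)}\le\frac\eta{q_t(i)}.$$
Clipping changes a number $y$ by at most $\eta_xy^2$. So if $q_t(i)\ge\eta$, then
$$|\mathbb E_t\bar Y_t(x,i)-\ell_t(x,i)|\le\beta_t(i),\qquad\eta_x\mathbb E_t\bar Y_t(x,i)^2\le\beta_t(i).$$
If $q_t(i)<\eta$, both inequalities hold because $\bar Y_t(x,i)=0$ and $\beta_t(i)=1$. The claim now follows from $\hat\ell_t=\bar Y_t-\beta_t$, from $\hat\ell_t^2\le2\bar Y_t^2+2\beta_t^2$, and from $\eta_x\beta_t(i)\le1/2$. ∎

### B.2 Proof of Theorem 3

We use the following standard result.

**Lemma 2** (Mannor and Shamir, 2011; Alon et al., 2017). *Let an undirected graph $G$ have positive vertex weights $p(i)$, and let $q(i)$ be the total weight of $i$ and its neighbors. Then $\sum_ip(i)/q(i)\le\alpha(G)$.*

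Fix a policy $\pi$ and a context $x$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, the exponential-weights potential argument gives
$$\sum_t\Big(\sum_i\pi_t(i|x)\hat\ell_t(x,i)-\hat\ell_t(x,\pi(x))\Big)\le\frac{\log K}{\eta_x}+\eta_x\sum_{t,i}\pi_t(i|x)\hat\ell_t(x,i)^2.$$
Take expectations, apply Claim 3, and integrate over $x\sim\mathcal D$. The context $X_t$ is independent of the functions $\pi_t$ and $\ell_t$, and $\mathbb E[X^\top\Sigma^{-1}X]=d$. We obtain
$$\mathcal R_T\le\frac{(d+1)\log K}\eta+5\,\mathbb E\sum_{t,i}\bar\pi_t(i)\beta_t(i).$$

For undirected $G_t$, Lemma 2 bounds the sum over $i$ by $\eta\,\alpha(G_t)$.

For directed $G_t$, let $U_y=\{i:q_t(i)\le y\}$. Apply Lemma 2 and the Cauchy–Schwarz inequality to the underlying undirected graph on $U_y$. This gives
$$\bar\pi_t(U_y)^2\le2\alpha(G_t)\sum_{i\in U_y}\bar\pi_t(i)q_t(i)\le2\alpha(G_t)\,y\,\bar\pi_t(U_y).$$
Thus $\bar\pi_t(U_y)\le\min\{1,2\alpha(G_t)y\}$, and
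$$\sum_i\bar\pi_t(i)\beta_t(i)=\eta\int_\eta^\infty\frac{\bar\pi_t(U_y)}{y^2}\,dy\le\eta\Big(2\alpha(G_t)\log\frac1\eta+1\Big)\le4\eta\,\alpha(G_t)\log\frac1\eta.$$

Choose $\eta^2=d\log K/(\alpha T)$ in the undirected case. In the directed case choose $\eta^2=d\log K/(\alpha T\log(KT))$, so that $\log(1/\eta)\le\log(KT)$. If the chosen $\eta$ exceeds $1/2$, the claimed bound already follows from $\mathcal R_T\le2T$. ∎

### B.3 Proof of Theorem 4

Theorem 3 covers the first term of $\Phi$. For the other two terms we may assume $\Delta\ge1/T$, since otherwise both exceed $T$. Then $\chi^2=\mathcal O(\log(KT))$.

**Accuracy of the estimates.** In Algorithm 2, the rounds in each record are determined by the contexts. In Algorithm 3, the rounds in the layer-$e$ records are determined by the contexts and by the losses stored in layers below $e$. Those lower layers are built without reading any other loss. Conditionally on this information, the losses in a record are therefore independent, lie in $[-1,1]$, and have means $\langle X_t,\mu_i\rangle$, where $\mu_i=\mathbb E\theta_{i,t}$.

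The error of an estimate at $x$ is
$$\sum_tx^\top\Gamma^{-1}X_t\big(\ell_t(X_t,i)-\langle X_t,\mu_i\rangle\big)-x^\top\Gamma^{-1}\mu_i,$$
where the sum runs over the record. The squared coefficients $(x^\top\Gamma^{-1}X_t)^2$ sum to at most $x^\top\Gamma^{-1}x$. Also $\|\mu_i\|_2^2=\mathbb E\langle X,\mu_i\rangle^2\le1$. Apply Hoeffding's inequality and a union bound over at most $KTE$ estimates. With probability at least $1-1/T$, every estimate at the current context has error at most its width. The exceptional event contributes at most $2$ to the regret.

**Sizes of the records.** Consider a record with threshold $y\le1$. Each added round multiplies $\det\Gamma$ by at least $1+y^2/\chi^2$. By the AM–GM and Jensen inequalities, $\mathbb E\log\det\Gamma\le d\log(1+T)$. So the expected size of the record is at most
$$2\chi^2d\log(1+T)/y^2.\tag{8}$$

**Algorithm 2.** By Turán's theorem, any $m$ vertices span at least $m(m/\alpha-1)/2$ adjacent pairs. So one of these vertices reveals at least $m/(2\alpha)$ of them. Greedy selection gives $|U|\le2\alpha\log K+1$. When all estimates are accurate, every unrecorded round uses the optimal action. By (8), the regret is $\mathcal O(\alpha d\log^3(KT)/\Delta^2)$.

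**Algorithm 3.** Suppose that all estimates are accurate. By induction on $e$, the set $V_e$ contains the optimal action, and each of its actions is at most $8\cdot2^{-e}$ worse. In particular $V_{E+1}$ contains only the optimal action. By (8), the regret is at most
$$2+K\sum_{e=1}^E8\cdot2^{-e}\cdot2\chi^2\,4^ed\log(1+T)=\mathcal O\big(Kd\log^2(KT)/\Delta\big).$$

The agent runs whichever of the three algorithms has the smallest bound. ∎

### B.4 Proofs of Corollaries 2 and 3

Corollary 2 follows from Theorems 1 and 4, since $\kappa\le\log_2K$.

For Corollary 3, we have $\log(K/\alpha)\ge\log\Lambda\ge\epsilon\log(KT)$. Theorem 2 then gives the lower bound $c\epsilon\sqrt{\alpha dT\log K\log(KT)}$ on stochastic instances, which are a special case of the adversarial model. Theorem 3 gives the matching upper bound, and the bound $\mathcal O(\sqrt{\alpha dT\log K})$ for undirected graphs. ∎
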